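# Mean payoff over pushdown arenas: a collapse in $\Sigma^0_2$ and a completeness result

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean-payoff games on pushdown arenas, which are known to be undecidable. Ohlmann and Skrzypczak showed that the objective "$\limsup<0$" lies in $\mathbf{\Sigma}^0_2$ and is positional over arbitrary arenas, while "$\limsup\le 0$" is not positional. We determine the exact degree of unsolvability of both over pushdown arenas.

Solving the first is $\Sigma^0_2$-complete, and the upper bound holds for every prefix-independent, effectively $\Sigma^0_2$ objective. Our main result is that solving the second is as hard as solving arbitrary Gale–Stewart games with effectively $\Pi^0_3$ winning sets, even on games of value $0$. In particular, this problem is both $\Sigma^1_1$-hard and $\Pi^1_1$-hard, and the winner may have no hyperarithmetical winning strategy.

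Finally, we characterise the pairs of lower and upper values of pushdown games with integer weights. They are exactly the pairs $x\le y$ where $x$ is the liminf of a computable sequence of rationals and $y$ is the limsup of one.

## 1. Introduction

### 1.1. Context

**Games.** Two players, Eve and Adam, build an infinite path in a directed graph, the *arena*, whose edges carry integer weights. Eve wins if the sequence of weights lies in a given *objective* $W\subseteq\mathbb Z^\omega$. We are concerned with
$$\mathrm{MP}_{<0}=\Big\{w \;\Big|\; \limsup_t \tfrac1t\textstyle\sum_{i<t}w_i<0\Big\},\qquad \mathrm{MP}_{\le0}=\Big\{w \;\Big|\; \limsup_t \tfrac1t\textstyle\sum_{i<t}w_i\le0\Big\}.$$
Over finite arenas little tells these two apart. Both admit positional strategies [EM79], and each reduces to the other by a small change of the weights.

**The two thresholds.** Ohlmann and Skrzypczak [OS26] showed that infinite arenas separate them. The objective $\mathrm{MP}_{<0}$ is a countable union of closed sets and is positional over arbitrary arenas, whereas $\mathrm{MP}_{\le0}$ is not positional. Their theory rests on countable ordinals and does not address effectiveness. We ask what the separation amounts to when the arena has a finite description.

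**Pushdown arenas.** The standard such arenas are the configuration graphs of pushdown systems. On them, parity games are decidable [Wal01], as are games for some objectives of higher Borel complexity [CDT02, Ser06].

For mean payoff, Chatterjee and Velner [CV17] gave a polynomial algorithm for one player and proved undecidability for two. Energy games are undecidable as well [AAH+14]; see [SZ26] for recent developments. These results show hardness for the halting problem or its complement. To our knowledge, published work neither determines the degree of unsolvability nor distinguishes the two thresholds in this respect.

Highly undecidable context-free games were found by Finkel [Fin13]. There, however, the winning set is given by a nondeterministic automaton and need not be Borel.

**Effective hierarchies.** All classes below are effective (lightface), and completeness refers to computable many-one reductions. A set $G\subseteq\{0,1\}^\omega$ defines a *Gale–Stewart game*: Eve and Adam alternately choose bits, and Eve wins if the result lies in $G$. The class $\Game\Pi^0_3$ consists of the problems which reduce to the following one: given an index of a $\Pi^0_3$ set $G$, does Eve win? It extends far beyond the arithmetical hierarchy; see [Mos09, Wel11].

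### 1.2. Contributions

Let $\mathrm{Game}(W)$ be the problem of deciding whether Eve wins for $W$ from a given vertex of a given pushdown arena.

**A collapse in $\Sigma^0_2$.** Over computable finitely branching arenas, already co-Büchi games are $\Pi^1_1$-hard. Over pushdown arenas, the underlying transfinite induction can be replaced with finitely many steps.

**Theorem 1.** *If $W$ is prefix-independent and effectively $\Sigma^0_2$, then $\mathrm{Game}(W)$ is in $\Sigma^0_2$, uniformly in a description of $W$. The problem $\mathrm{Game}(\mathrm{MP}_{<0})$ is $\Sigma^0_2$-complete.*

**A completeness result.** Since $\mathrm{MP}_{\le0}$ is a countable intersection of objectives with strict thresholds, one might expect it to cost one more number quantifier. Our main contribution is that it is instead as hard as its Borel class allows.

**Theorem 2.** *The problem $\mathrm{Game}(\mathrm{MP}_{\le0})$ is $\Game\Pi^0_3$-complete. Hardness holds already for instances whose lower and upper values are both $0$.*

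So the entire difficulty lies in whether a known value is attained. By determinacy, Theorems 1 and 2 also classify the two liminf variants, which are complete for the dual classes.

**Corollary 3.** *The problem $\mathrm{Game}(\mathrm{MP}_{\le0})$ is both $\Sigma^1_1$-hard and $\Pi^1_1$-hard. For each player, there is a pushdown $\mathrm{MP}_{\le0}$ game which this player wins, but with no hyperarithmetical strategy.*

**Values.** The same tools describe all possible values, in the spirit of Hochman and Meyerovitch's theorem on entropies [HM10].

**Theorem 4.** *Reals $x$ and $y$ are the lower and upper values of a vertex of some pushdown arena if and only if $x\le y$, $x$ is the liminf of a computable sequence of rationals, and $y$ is the limsup of such a sequence.*

**Techniques.** The upper bound combines the Baire-style argument of [OS26, Section 3.1] with the regularity of winning regions [Ser03].

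The obstacle to lower bounds is that a penalty matters only if it is proportional to the time spent. We address it in three steps.

1. We compute with numbers known only up to a constant factor, by storing information in the height of a tower of exponentials.
2. We check such computations on a stack. As in [CV17], a word is pushed and then evaluated while it is popped. Averages are simulated by bets, as in game-theoretic probability [SV01]. Comparing counters through products of probabilities, and amplifying by repetition, go back to Freivalds [Fre81] and to Condon and Lipton [CL89]. Probabilistic automata were used for weighted timed games in [GO24].
3. We use these checks to keep an infinite computation on the stack correct forever.

**Structure of the paper.** Section 2 fixes notation and Section 3 proves the upper bound of Theorem 1. Section 4 develops the first two steps above. Section 5 proves Theorem 2 and Corollary 3. Section 6 proves Theorem 4 and the lower bound of Theorem 1.

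## 2. Preliminaries

**Pushdown arenas.** A *pushdown system* has a finite set $Q$ of states, each owned by Eve or by Adam, a finite stack alphabet $\Gamma$, and finitely many rules. A rule applies to a state and a top symbol, or to a state and the empty stack. It has an integer weight and a target state. It pushes one symbol, pops one symbol, or leaves the stack unchanged.

The associated arena has vertices $(q,u)\in Q\times\Gamma^*$, with the top of the stack on the right. We assume that some rule always applies. In constructions, the unreachable cases are completed by loops.

**Objectives.** An objective $W$ is *prefix-independent* if $uw\in W\iff w\in W$ for all finite words $u$. It is *effectively $\Sigma^0_2$* if there are uniformly decidable sets $K_k\subseteq\mathbb Z^*$, for $k\ge 1$, each closed under extensions, such that
$$w\in W\iff\text{for some }k,\text{ no prefix of }w\text{ lies in }K_k .$$
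All our games are Borel, hence determined [Mar75].

**Sums and values.** The *$\lambda$-sum* of a path with weights $w_0,\dots,w_{t-1}$ is $\sum_{i<t}(w_i-\lambda)$. Let $\mathrm{MP}_{<\lambda}$ require the limsup of the averages to be below $\lambda$. For rational $\lambda$ this objective is effectively $\Sigma^0_2$, uniformly in $\lambda$. Indeed, following [OS26, Section 4.1], let $K_k$ contain the words having a prefix whose $(\lambda-\frac1k)$-sum exceeds $k$.

The *upper value* of a vertex is the infimum of the $\lambda$ such that Eve wins $\mathrm{MP}_{<\lambda}$ from it. The *lower value* is the supremum of the $\lambda$ such that Adam can make the liminf of the averages exceed $\lambda$. The lower value is at most the upper value.

## 3. A collapse in $\Sigma^0_2$

Fix a pushdown arena and a prefix-independent objective $W$ described by $(K_k)_k$. Let $\mathrm{Win}$ be the set of vertices from which Eve wins.

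For a set $X$ of vertices, put $X(u)=\{q\mid(q,u)\in X\}$. Call $X$ *inductive* if $X(u\gamma)$ depends only on $X(u)$ and $\gamma$. Such a set is determined by $X(\varepsilon)$ and a map $2^Q\times\Gamma\to2^Q$. So there are finitely many inductive sets, and we can compute finite automata for all of them. The next observation is standard [Wal01, Ser03].

**Lemma 5.** *The set $\mathrm{Win}$ is inductive.*

*Proof.* By prefix-independence, Eve wins from $(q,u\gamma)$ if and only if she can ensure the following: either this occurrence of $\gamma$ is never popped and the play satisfies $W$, or it is popped into a state of $\mathrm{Win}(u)$. Until $\gamma$ is popped, the moves do not depend on $u$. ∎

Let $Y$ be a set of vertices, $k\ge1$ and $s\in\mathbb Z^*$. A vertex $v$ is *$(k,s)$-secured by $Y$* if Eve has a strategy from $v$ under which no finite play avoiding $Y$ has a label $s'$ with $ss'\in K_k$. It is *secured by $Y$* if this holds for some $k$ and $s$.

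**Lemma 6.** *Let $Y\subseteq\mathrm{Win}$. Every vertex secured by $Y$ lies in $\mathrm{Win}$. If $Y\ne\mathrm{Win}$, then some vertex outside $Y$ is secured by $Y$.*

*Proof.* For the first statement, Eve follows the securing strategy and switches to a winning one upon entering $Y$. A play which avoids $Y$ has a label $w$ with $sw\in W$, so $w\in W$.

For the second, fix a winning strategy from a vertex of $\mathrm{Win}\setminus Y$, and suppose that no vertex outside $Y$ is secured. We build finite plays $\pi_0,\pi_1,\dots$ which follow the strategy and avoid $Y$, starting from the empty play.

Let $\pi_{k-1}$ have label $s$. Its last vertex is not $(k,s)$-secured, so it extends to such a play $\pi_k$ with label in $K_k$. An infinite play which follows the strategy and extends all the $\pi_k$ violates $W$, a contradiction. ∎

*Proof of the upper bound in Theorem 1.* Given vertices $v_1,\dots,v_m$, let $Y_0=\emptyset$ and let $Y_i$ be the intersection of all inductive sets containing $v_1,\dots,v_i$. We claim that $v\in\mathrm{Win}$ if and only if there is such a sequence in which each $v_i$ is secured by $Y_{i-1}$, and $v\in Y_m$.

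Suppose the sequence exists. If $Y_{i-1}\subseteq\mathrm{Win}$, then $v_i\in\mathrm{Win}$ by Lemma 6, and then $Y_i\subseteq\mathrm{Win}$ by Lemma 5. Hence $v\in\mathrm{Win}$.

Conversely, as long as $Y_{i-1}\neq\mathrm{Win}$, Lemma 6 provides a secured vertex $v_i\notin Y_{i-1}$. The sets $Y_i$ then increase strictly within a finite family, so they reach $\mathrm{Win}$.

By König's lemma, being $(k,s)$-secured by a decidable set is a $\Pi^0_1$ property. So the claim is a $\Sigma^0_2$ definition of $\mathrm{Win}$, uniform in all the data. ∎

## 4. Robust computations

### 4.1. Programs

A *program* is a finite directed graph with an initial node and a set of final nodes. Its edges carry instructions over finitely many *counters*, all initially equal to $1$:
$$c:=1,\qquad c:=c+1,\qquad c:=c',\qquad \mathbf{assert}\ c\succ c'.$$
All paths start in the initial node, and a *run* is a path ending in a final node.

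Let $\rho\in[1,2]$. A path is *$\rho$-valid* if $c>\rho c'$ holds at each assertion $c\succ c'$ on it. It is *$\rho$-robust* if $c\ge\rho c'+4$ holds at each of them.

A *variable* $X\in\mathbb N$ is implemented by two counters holding $X+1$ and $2X+6$. Variables can be reset, incremented and copied. We write $X\gtrsim Y$ for the assertion $(2X+6)\succ(Y+1)$. For every $\rho\in[1,2]$, it is robust when $X\ge Y$. When it is valid we have $Y\le2X+4$, and hence $Y\le3X$ provided $\max(X,Y)\ge12$.

The following procedure has its own auxiliary variables $Y,Z,I,J$. Each loop is repeated a nondeterministically chosen number of times.

```
Exp(X):  Y := X;  I := 0
         loop  I := I+1;  assert X ≳ I;  J := 0;  Z := 0
               loop  J := J+1;  assert Y ≳ J;  Z := Z+8  end
               assert J ≳ Y;  Y := Z
         end
         assert I ≳ X;  X := Y
```

The *honest* execution repeats the inner loop $Y$ times and the outer loop $X$ times. It replaces $X$ with $X\cdot8^X$ and is $\rho$-robust for every $\rho\in[1,2]$.

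Define $a_0=a'_0=64$, $a_{k+1}=2^{a_k/4}$ and $a'_{k+1}=2^{16a'_k}$. These are powers of two with $a_k\le a'_k$, and
$$a_{k+1}\ge128\,a'_k,\qquad a_{k+2}\ge(a'_{k+1})^2. \tag{1}$$
Indeed, the first inequality holds for $k=0$. For any $k$ it implies the second, which in turn implies the first for $k+1$.

**Lemma 7.** *Consider a $\rho$-valid path on which $X$ is set to $64$ and is then modified only by calls to* Exp. *After $k$ calls, $a_k\le X\le a'_k$. The $k$-th call, finished or not, executes $O(a'_{k-1}a'_k)$ instructions.*

*Proof.* Consider a call with $X\ge64$. A finished inner loop has $Y/3\le J\le3Y$, so each outer iteration multiplies $Y$ by a factor between $2$ and $24$. At most $3X$ outer iterations pass their first assertion, so $Y\le X\cdot24^{3X}\le2^{16X}$ throughout. A finished call has at least $X/3$ iterations, so its result is at least $2^{X/4}$.

Finally, at most $3X+1$ outer iterations are started, each with at most $3Y+1$ inner ones. Both statements follow by induction on $k$. ∎

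So validity says little about the value of $X$, but by (1) this value determines the number of calls.

### 4.2. From programs to games

A *module* is a part of a pushdown system which is entered with $n\ge1$ symbols, called *tokens*, on top of the stack. The lowest token is marked. The module either runs forever, or exits once it has removed these tokens and nothing below them.

For $\lambda\in[0,3]$, put
$$p=\tfrac12-\tfrac\lambda{30},\qquad\bar p=1-p,\qquad\rho(\lambda)=\frac{\log p}{\log\bar p}.$$
Then $0.4\le p\le0.5\le\bar p\le0.6$. The function $\rho$ is computable, continuous and strictly increasing, with values in $[1,2]$.

**Lemma 8.** *From a program $P$ one can compute a module in which every infinite play has eventually only weights $\le0$, and which satisfies the following for all $\lambda\in[0,3]$.*

1. *Suppose that $P$ has a $\rho(\lambda)$-robust run of length $\ell$, that $\ell$ is large enough in terms of $P$, and that $4^\ell\le n\le4^{\ell+1}$. Then Adam can force an exit with $\lambda$-sum at least $120n$.*
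2. *Let $\ell_0\in\mathbb N$ and suppose that $P$ has no $\rho(\lambda)$-valid run with length in $(\ell_0,200n]$. Then Eve can keep the $\lambda$-sum at most $100n+2000\cdot16^{\ell_0}$ at all times.*

The module does not depend on $\lambda$; only its analysis does.

*Proof.* We use real-valued *registers* $\mathsf{High},\mathsf{Low},\mathsf{Base},\mathsf{Test},\mathsf{Up},\mathsf{Down},\mathsf{Tmp}$, and two registers $c^+,c^-$ for each counter $c$. A *letter* is an assignment of one of the forms
$$r:=r',\qquad r:=r+2000,\qquad r:=\min(r',r''),\qquad r:=\operatorname{mix}(r',r''),$$
where $\operatorname{mix}(x,y)=\min(x,\;px+\bar py)$.

Let $\iota(\mathsf{High})=200$, $\iota(\mathsf{Base})=100$, and $\iota(r)=0$ for the other registers. A stack made of $n$ tokens followed by letters gives a value to each register: start from $r=n\,\iota(r)$ and execute the letters from bottom to top. All values are nonnegative, and all assignments are monotone.

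**Rounds.** The *round* of a run of $P$ is the following word of letters. It opens with $\mathsf{Test}:=\mathsf{High}$, $\mathsf{Up}:=\mathsf{Base}$, $\mathsf{Down}:=\mathsf{Low}$, and with $c^+:=\mathsf{High}$, $c^-:=\mathsf{Low}$ for every $c$. Each instruction is then translated according to the table.

| Instruction | Letters |
|---|---|
| $c:=1$ | $c^+:=\mathsf{High}$; $c^-:=\mathsf{Low}$ |
| $c:=c'$ | $c^+:=c'^+$; $c^-:=c'^-$ |
| $c:=c+1$ | $c^+:=\operatorname{mix}(c^+,\mathsf{Base})$; $c^-:=\operatorname{mix}(\mathsf{Base},c^-)$ |
| $\mathbf{assert}\ c\succ c'$ | $\mathsf{Tmp}:=\operatorname{mix}(c'^+,c^-)$; $\mathsf{Test}:=\min(\mathsf{Test},\mathsf{Tmp})$ |

Each translation is followed by $\mathsf{Up}:=\mathsf{Up}+2000$ and by three copies of $\mathsf{Down}:=\operatorname{mix}(\mathsf{Base},\mathsf{Down})$. The round closes with $\mathsf{Tmp}:=\operatorname{mix}(\mathsf{Up},\mathsf{Down})$ and $\mathsf{Base}:=\min(\mathsf{Test},\mathsf{Tmp})$. A run of length $\ell$ gives $6\ell+O(1)$ letters.

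Suppose that a round starts with $\mathsf{Base}=b\in[0,200n]$, and put $g=200n-b$. By induction along the run, a counter with current value $c$ is represented by
$$c^+=b+p^{\,c-1}g,\qquad c^-=b-\bar p^{\,c-1}b .$$
Therefore the round adds to $\mathsf{Base}$ the minimum of the numbers
$$g,\qquad 2000\,p\,\ell-\bar p^{\,3\ell+1}b,\qquad p^{\,c'}g-\bar p^{\,c}\,b\quad\text{for each executed assertion } c\succ c'. \tag{2}$$
In particular, $\mathsf{Base}$ stays in $[0,200n]$.

**The module.** Adam first pushes a concatenation of rounds, one letter per step, each step having weight $-1$. The finite control enforces this regular condition. He then starts the *reading phase* by a step of weight $0$.

During reading, the control state holds a register, initially $\mathsf{Base}$. With register $r$, the top symbol is popped as follows. Weights which are not mentioned are $0$.

- A token has weight $\iota(r)$. The module exits after the last token.
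- A letter which does not assign $r$ has no effect.
- The letter $r:=r'$ changes the register to $r'$.
- The letter $r:=r+2000$ has weight $2000$.
- For $r:=\min(r',r'')$, Eve chooses $r'$ or $r''$.
- For $r:=\operatorname{mix}(r',r'')$, a *bet* follows. Adam pushes any number $t$ of chips, and Eve then chooses $r'$ or $r''$. The chips are popped with weight $-30$ each if she chose $r'$, and $30$ each if she chose $r''$. Handing over control takes at most three further steps.

In an infinite play, Adam eventually only pushes letters or only pushes chips, so the weights are eventually $\le 0$.

**Claim 9.** *Suppose that Adam has pushed $m$ letters, giving $\mathsf{Base}$ the value $b$. Counting from the start of the reading phase, Eve can keep the $\lambda$-sum at most $b$ at all times, and Adam can force an exit with $\lambda$-sum at least $b-42m-3n$.*

*Proof of Claim 9.* Outside bets, let $\Phi$ be the $\lambda$-sum so far plus the value of the current register on the current stack. Initially $\Phi=b$, and at the exit $\Phi$ is the $\lambda$-sum.

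Consider a bet in which $r'$ and $r''$ have values $x$ and $y$. Pushing and popping the chips has $\lambda$-sum $-60\bar pt$ or $60pt$. So Eve chooses between
$$x-60\bar pt\qquad\text{and}\qquad y+60pt .$$
The first is at most $x$, and their average with coefficients $p,\bar p$ is $px+\bar py$. Thus the smaller one is at most $\operatorname{mix}(x,y)$. On the other hand, for $t=\max(0,\lfloor(x-y)/60\rfloor)$ both are at least $\operatorname{mix}(x,y)-30$.

If Eve always takes the smaller option, then $\Phi$ never increases. As registers are nonnegative, the $\lambda$-sum is at most $b$ outside bets and after the last chip of a bet. Within a bet it increases only while chips of weight $30$ are popped, so it is at most $b$ there too.

If Adam bets as above, then each letter takes at most four steps besides the chips, and decreases $\Phi$ by at most $4\cdot3+30$. Each token decreases $\Phi$ by at most $3$. ∎

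**Item 1.** Adam repeats the round of the given run until $\mathsf{Base}\ge150n$. Suppose that $100n\le b<150n$, so that $g>50n$ and $b\le3g$.

At a robust assertion, $\bar p^{\,c}\le p^{\,c'}\bar p^{\,4}\le0.13\,p^{\,c'}$ and $c'\le\ell+1$. Its term in (2) is thus at least $0.6\cdot0.4^{\ell+1}\cdot50\cdot4^\ell=12\cdot1.6^\ell$. The second term of (2) is at least $800\ell-600\cdot0.864^\ell$.

For large $\ell$, each round therefore adds at least $750\ell$ to $\mathsf{Base}$ and has at most $7\ell$ letters. Hence Adam needs
$$m\le7\ell\Big(\frac{50n}{750\ell}+1\Big)\le\frac n2$$
letters. Writing them and starting to read has $\lambda$-sum at least $-4m-3$. By Claim 9, he obtains at least $150n-46m-3n-3\ge120n$.

**Item 2.** The $\lambda$-sum is nonpositive while Adam writes. If he writes more than $200n$ letters, then Claim 9 lets Eve keep it nonpositive throughout. Otherwise, every valid run which he uses has length at most $\ell_0$. By Claim 9, it then suffices to show that $\mathsf{Base}$ never exceeds
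$$b^*=100n+2000\cdot16^{\ell_0}.$$

We may assume that $b^*\le200n$. By monotonicity, it is enough to check that a round started with $b=b^*$ does not increase $\mathsf{Base}$. Note that $g\le b$ in this case.

If the run is not valid, some assertion has $c\le\rho(\lambda)c'$. Then $\bar p^{\,c}\ge p^{\,c'}$, and its term in (2) is nonpositive. If the run is valid, then $\ell\le\ell_0$, and the second term of (2) is at most $1000\ell_0-1000\cdot2^{\ell_0}\le0$. ∎

### 4.3. Testing the scale of a number

The *scale* $\operatorname{sc}(n)$ of $n\ge64$ is the largest $k$ with $a_k\le n$. By (1), two numbers within a factor $128$ of each other have scales differing by at most $1$. Distances between residues modulo $20$ are measured cyclically.

**Lemma 10.** *There are a constant $k_0$ and modules $T_f$, for $f\in\mathbb Z/20\mathbb Z$, satisfying the following whenever $\operatorname{sc}(n)\ge k_0$.*

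1. *If $\operatorname{sc}(n)\equiv f$, then Adam can force an exit with total weight at least the number of steps taken.*
2. *If $\operatorname{sc}(n)$ is at distance at least $5$ from $f$, then Eve can ensure that the sum never exceeds $101n$, and that it is at most $-2n$ upon exit.*

*Proof.* Let $P_f$ set $X$ to $64$ and then call $\mathrm{Exp}(X)$ forever, counting the calls modulo $20$. A path is a run if its last edge belongs to a call whose number is congruent to $f-2$, $f-1$ or $f$.

Consider a valid path of length $\ell$ which ends in the $k$-th call. Counters grow by unit increments, so Lemma 7 gives $\ell\ge a_{k-1}$. It also gives $\ell=O(k\,a'_{k-1}a'_k)$, which for large $k$ is below $(a'_k)^2\le a_{k+1}$. So for every sufficiently long valid path,
$$k\in\{\operatorname{sc}(\ell),\ \operatorname{sc}(\ell)+1\}. \tag{3}$$

Let $T_f$ be the module of $P_f$, with the weight of popping a token decreased by $110$. Write $i=\operatorname{sc}(n)$, which we assume to be large.

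For item 1, let $\ell=\lfloor\log_4n\rfloor$. Then $a_{i-1}/8\le\ell<a_i$, so $\operatorname{sc}(\ell)\in\{i-2,i-1\}$. By (3), the honest path of length $\ell$ is a run. Lemma 8(1) with $\lambda=1$ gives Adam a $1$-sum of at least $120n-110n\ge0$.

For item 2, a length in $(a_{i-2},200n]$ has scale between $i-2$ and $i+1$. By (3), a valid path of such a length ends in a call numbered between $i-2$ and $i+2$, so it is not a run. Moreover,
$$2000\cdot16^{a_{i-2}}=2000\,a_{i-1}^{16}\le a_i\le n .$$
Lemma 8(2) with $\lambda=0$ bounds all sums by $101n$ before the weights are decreased. Upon exit, the decrease amounts to $110n$. ∎

## 5. A completeness result

This section proves Theorem 2. Membership in $\Game\Pi^0_3$ is immediate: $\mathrm{MP}_{\le0}$ is effectively $\Pi^0_3$, and choices of rules can be coded by bits. We turn to hardness, and fix a $\Pi^0_3$ set $G\subseteq\{0,1\}^\omega$.

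### 5.1. Counter machines

An *alternating counter machine* has finitely many states, each owned by a player, and counters $z_1,\dots,z_d$, initially $0$. Transitions are guarded by zero tests, change each counter by at most $1$, and decrement only counters tested to be nonzero. In each state, some transition is enabled for every outcome of the tests.

**Lemma 11.** *From an index of $G$ one can compute an alternating counter machine $M$ with the following properties.*

1. *For every $h\in\mathbb N$, there are a number $N_h$ and a strategy $\sigma_h$ of Eve ensuring $z_1\ge h$ from step $N_h$ on.*
2. *If Eve wins $G$, then each $\sigma_h$ can be chosen to also ensure $z_1\to\infty$.*
3. *If Adam wins $G$, then he has a strategy ensuring $z_1\not\to\infty$.*

*Proof.* We use the standard normal form: there is a decidable relation $R$ such that $x\in G$ if and only if, for every $m$, $R(m,s)$ holds for only finitely many prefixes $s$ of $x$. Let $F(s)$ be the least $m\le|s|$ with $R(m,s)$, or $|s|$ if there is none. Then $x\in G$ if and only if $F$ tends to infinity along the prefixes of $x$.

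The machine first lets Eve increment $z_2$, with $z_1=0$, until she stops at some value $h$. It then repeats the following, starting with the empty word $s$. It computes $F(s)$ on auxiliary counters, moves $z_1$ monotonically to $h+F(s)$, and lets the appropriate player append a bit to $s$. If Eve never stops incrementing, then $z_1$ remains $0$. The three properties follow. ∎

### 5.2. The arena

Fix a multiple $\beta$ of $20$ with $\beta\ge k_0+7$. Eve will write a run of $M$ on the stack. A counter value $z$ is represented by a long sequence of blocks whose lengths have scale close to $\beta+z$.

**The stack.** We call the symbols written by Eve *cells*. The stack is divided into consecutive *segments*, one for each step of $M$. For each $j\le d$, it is also divided into consecutive *$j$-blocks*, in such a way that every segment is a concatenation of $j$-blocks.

Each cell indicates which blocks and segments it starts or finishes. The topmost ones may be unfinished. A cell also records the state of the finite controller described next, so that this state can be restored after popping.

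**The controller.** The controller stores the state of $M$ and the residues of the counters modulo $20$. For each $j$, it stores the length of the topmost $j$-block, capped at $a_{\beta+6}$. It enforces the format above, and requires the first $j$-block to have length $a_\beta$.

At the start of a segment, the owner of the current state of $M$ chooses a transition, which is applied at once. For this choice, $z_j$ is *deemed zero* if its residue is $0$ and the topmost $j$-block, if any, is shorter than $a_{\beta+6}$. We write $z_j^{(i)}$ for the value of $z_j$ after the transitions of the first $i$ segments.

**Turns.** The play starts with the empty stack and proceeds in turns. In each turn, Eve does one of two things.

- If the stack is nonempty, she may *restart*: all cells are popped, with weight $1$ each.
- She may push one cell. This has weight $1$ if the cell finishes a $1$-block, and weight $0$ otherwise. Adam then passes or raises one *objection*.

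There are four kinds of objections. In the first three, $u$ is the topmost $j$-block, and in the last one it is the topmost segment. The preceding $j$-block or segment is denoted $u'$, and must exist whenever it is mentioned.

| Objection | Available when | Effect | *Justified* when |
|---|---|---|---|
| $\mathrm{Long}_j$ | $u$ is finished or not | pop $u$ at weight $1$ per cell, then $u'$ at $-8$ | $\lvert u\rvert>17\lvert u'\rvert$ |
| $\mathrm{Short}_j$ | $u$ is finished | pop $u$ at $-8$, then $u'$ at $1$ | $\lvert u'\rvert>17\lvert u\rvert$ |
| $\mathrm{Scale}_{j,f}$ | $u$ is finished, and $f$ is at distance $\ge6$ from the residue of $z_j$ | run $T_f$ with the cells of $u$ as tokens | $\operatorname{sc}(\lvert u\rvert)\ge k_0$ and $\operatorname{sc}(\lvert u\rvert)\equiv f$ |
| $\mathrm{Hasty}$ | $u$ is finished | pop $u$ at $-3$, then $u'$ at $8$ | $\lvert u\rvert<2\lvert u'\rvert$ |

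The last column is used only in the analysis: Adam may raise unjustified objections. All bookkeeping steps have weight $0$. Apart from the steps of a restart or an objection, a turn has at most $\kappa$ steps, for a constant $\kappa$.

This is a pushdown arena, computable from $M$. We write $S_t$ for the sum of the first $t$ weights of a play, and $\operatorname{cost}(v)$ for the number of finished $1$-blocks in a stack $v$.

### 5.3. A strategy for Adam

Call a stack *legal* if no nonempty prefix of it admits a justified objection.

**Lemma 12.** *In a legal stack, the chosen transitions form a run of $M$. Moreover, every finished $j$-block $u$ in segment $i$ satisfies $|\operatorname{sc}(|u|)-\beta-z_j^{(i)}|\le5$.*

*Proof.* We argue by induction along the stack. The first $j$-block has scale $\beta$, so it satisfies the inequality.

Two consecutive finished $j$-blocks have lengths within a factor $17$, so their scales differ by at most $1$. The corresponding counter values also differ by at most $1$. The deviation of the new block is therefore at most $7$, and its scale is at least $\beta-7\ge k_0$. A deviation of $6$ or $7$ would make a Scale objection available and justified. So the deviation is at most $5$.

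At the end of a segment, if $z_j=0$ then the last $j$-block has scale at most $\beta+5$. If $z_j$ is a positive multiple of $20$, this block has scale at least $\beta+15$. So the counters deemed zero are exactly those equal to zero, and the next transition is enabled in $M$. ∎

**Lemma 13.** *If Adam wins $G$, then he wins the pushdown game for $\mathrm{MP}_{\le0}$.*

*Proof.* Adam chooses transitions by applying the strategy of Lemma 11(3) to the run currently on the stack. He raises a justified objection whenever there is one, and passes otherwise. So the stack is legal between turns.

Every restart and every justified objection ends, with total weight at least half its duration. For Scale, Adam ensures this by Lemma 10(1). The other cases follow directly from the table.

Suppose that a resulting play satisfies $\mathrm{MP}_{\le0}$. Let $t$ range over the ends of turns, and let $D_t$ be the number of steps spent so far in restarts and objections. Then $S_t\ge D_t/2$, so $D_t=o(t)$.

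By time $t$ there have been at least $(t-D_t)/\kappa$ turns. At most $D_t$ of them were restarts, and at most $D_t$ cells were removed. So the height of the stack is at least $t/(2\kappa)$ for large $t$.

The stack therefore converges to an infinite word. Each long enough prefix $v$ of this word is the entire stack at the end of some turn, at a time $t\le2\kappa|v|$. At that time $v$ is legal and $S_t\ge\operatorname{cost}(v)$. Hence, along the prefixes $v$ of the limit word,
$$\operatorname{cost}(v)/|v|\to0. \tag{4}$$

All blocks of the limit word are finite, because of the Long objections. If some segment is infinite, then its $1$-blocks have bounded length by Lemma 12, which contradicts (4).

So the limit word encodes an infinite run which follows Adam's strategy. Hence there is an $m$ such that $z_1^{(i)}\le m$ for infinitely many $i$. In such a segment, all $1$-blocks are shorter than $a_{\beta+m+6}$. By the Hasty objections, segment lengths at least double, so this segment makes up at least half of the prefix $v$ which it ends. Thus $\operatorname{cost}(v)\ge|v|/(2a_{\beta+m+6})$ infinitely often, which again contradicts (4). ∎

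### 5.4. A strategy for Eve

**Honest stacks.** We fix an encoding for each run of $M$. Segment $i$ has length $a_{\beta+i+2}$. Its first $j$-block has length $a_{\beta+z_j^{(i-1)}}$. The following lengths double or halve until they reach $a=a_{\beta+z_j^{(i)}}$. The rest of the segment is filled with $j$-blocks of length $a$ or $a+1$.

This is possible. The initial blocks have total length at most $2a_{\beta+i}$, so by (1) at least $a^2$ cells remain, and every integer $\ge a^2$ is a sum of copies of $a$ and $a+1$.

An *honest stack* is a prefix of such an encoding. In an honest stack:

- consecutive $j$-blocks, once finished, have lengths within a factor $2$;
- the scale of a finished $j$-block in segment $i$ is within $1$ of $\beta+z_j^{(i)}$, so the zero tests are correct;
- each finished segment is at least $10$ times as long as the previous one;
- all blocks have length $O(\sqrt H)$, where $H$ is the height of the stack.

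The last point holds because blocks in segment $i$ have length at most $a_{\beta+i}+1$, while segment $i-1$ has length $a_{\beta+i+1}\ge a_{\beta+i}^2$.

**Lemma 14.** *Suppose that Adam raises an objection on an honest stack of height $H$. Then Eve can ensure that the sum within the objection stays at most $O(\sqrt H)$, and that if it ends after removing $e$ cells, its total weight is at most $-2e$.*

*Proof.* For Long we have $|u|\le2|u'|$, so $|u|-8|u'|\le-2(|u|+|u'|)$, and the sum never exceeds $|u|$. For Short the total is bounded symmetrically. For Hasty, $|u|\ge10|u'|$ gives $8|u'|-3|u|\le-2(|u|+|u'|)$. In these last two cases the negative weights come first, so the sum is never positive. For Scale, $f$ is at distance at least $5$ from $\operatorname{sc}(|u|)$, and Lemma 10(2) applies. ∎

Unjustified objections still let Adam take back his earlier moves in $M$, at a price which the limsup forgets. Eve answers this by restarting with a larger $h$.

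**Lemma 15.** *Both values of the initial vertex are $0$. If Eve wins $G$, then she wins the pushdown game for $\mathrm{MP}_{\le0}$.*

*Proof.* Eve plays in *epochs*. An epoch starts with the empty stack and with a choice of $h$. She then chooses transitions by applying $\sigma_h$ to the run on the stack, keeps the stack honest, and answers objections using Lemma 14.

Let $H$ be the current height, and let $e$ be the number of cells removed by objections in the current epoch. If $e>0$ and $e\ge2H$ at the start of a turn, Eve ends the epoch, restarting if $H>0$.

Between turns, with stack $v$, the sum within the epoch is at most
$$(\operatorname{cost}(v)+e)-2e\le H-e .$$
During and after a restart it is at most $2H-e\le0$. So every finished epoch has nonpositive total weight. Consequently, at every time $t$,
$$S_t\le\operatorname{cost}(v_t)+O(\sqrt t), \tag{5}$$
where $v_t$ is the stack just after the latest push of a cell.

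Let $R_h$ be the total length of the first $N_h$ segments. In all later segments the $1$-blocks have length at least $a_h$, so
$$\operatorname{cost}(v_t)\le R_h+t/a_h. \tag{6}$$
By using one fixed $h$ in all epochs, Eve makes the limsup of the averages at most $1/a_h$. By never objecting, Adam keeps all weights nonnegative. So both values are $0$.

Now assume that Eve wins $G$, and take the $\sigma_h$ from Lemma 11(2). In an epoch starting at time $t_0$, she chooses the largest $h\le t_0$ with $R_h\le\sqrt{t_0}$, or $h=0$ if there is none. There are three cases.

*Some objection lasts forever.* Then the sums are bounded above by Lemma 14, and Eve wins.

*There are infinitely many epochs.* Then $h\to\infty$, and (5) and (6) give $\limsup_t S_t/t\le0$.

*The last epoch has infinitely many turns.* Then $e\le2H$ at the start of each of its turns, so $H\ge(H+e)/3$. Here $H+e$ is the number of cells written in the epoch, which is nondecreasing and tends to infinity. Hence the bottom third of the stack at any moment is never removed afterwards. The stack converges to the encoding of an infinite run following $\sigma_h$, along which $z_1\to\infty$.

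As segment lengths grow by a factor of at least $10$, all but the two topmost segments of $v_t$ lie in its bottom third. So the run encoded by $v_t$ agrees with the limit run except possibly in its last two steps. At any given step, their values of $z_1$ therefore differ by at most $4$.

It follows that the lengths of the finished $1$-blocks in segment $i$ of $v_t$ tend to infinity with $i$, uniformly in $t$. Thus $\operatorname{cost}(v_t)=o(t)$, and we conclude by (5). ∎

Since $G$ is determined, Lemmas 13 and 15 prove Theorem 2.

*Proof of Corollary 3.* Given a computable tree $T\subseteq\mathbb N^*$, consider the condition that the bits of one designated player spell $0^{n_0}10^{n_1}1\cdots$ for some infinite branch $n_0n_1\cdots$ of $T$. This condition is $\Pi^0_2$, so both it and its complement are $\Pi^0_3$. Making it the goal of Eve, or of Adam, reduces ill-foundedness, or well-foundedness, to $\mathrm{Game}(\mathrm{MP}_{\le0})$.

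Being a winning strategy is a $\Pi^1_1$ property. By Kleene's theorem [Mos09, 4D.3], $\Pi^1_1$ is closed under existential quantification over hyperarithmetical objects. So if one of the players had a hyperarithmetical winning strategy in every game that this player wins, the set of these games would be $\Pi^1_1$. But for either player this set is $\Sigma^1_1$-hard. ∎

## 6. Values

The exponent $\rho(\lambda)$ in Lemma 8 depends on the threshold. A program can therefore compare the threshold with a number it has computed. By a *phase* we mean a part of a pushdown system which is entered with the empty stack, and which either runs forever or exits with the empty stack.

**Lemma 16.** *Let $(s_i)$ be a computable sequence of rationals in $[1,2]$, with limsup $y$. From an algorithm for it, one can compute a phase with the following properties.*

1. *For $\lambda\in[0,y)$, Adam can force an exit with arbitrarily large $\lambda$-sum.*
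2. *For $\lambda\in(y,3]$, Eve can keep the $\lambda$-sum below a constant $C_\lambda$ at all times.*
3. *Every infinite play has eventually only weights $\le0$.*

*Proof.* Let $k_i=i+1$, and compute positive integers $m_i$ with $|m_i-\rho(s_i)k_i|\le1$. Then $\limsup_i m_i/k_i=\rho(y)$. Take a deterministic counter machine which, on input $i$, halts after emitting one signal $m_i-1$ times and another signal $k_i-1$ times.

We simulate this machine by a program. Each machine counter is represented by two variables $X,X'$, initially $64$.

- An increment is $\mathrm{Exp}(X)$.
- A decrement of a nonzero counter is $\mathrm{Exp}(X')$ followed by the assertion $X\gtrsim X'$.
- The zero branch of a test is the assertion $X'\gtrsim X$.

The program first increments the input counter some number $i$ of times, and then simulates the machine. The two signals increment two counters $c,c'$ of the program, which ends by asserting $c\succ c'$.

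By Lemma 7 and (1), a valid assertion $X\gtrsim X'$ implies that $X$ has undergone at least as many calls as $X'$. So valid runs simulate the machine faithfully, and end with $c=m_i$ and $c'=k_i$. By Lemma 7, there are finitely many valid runs for each $i$. The honest run for $i$ has length at least $i$, and is robust except possibly at its last assertion.

If $\lambda<y$, then $m_i\ge\rho(\lambda)k_i+4$ infinitely often, so there are arbitrarily long $\rho(\lambda)$-robust runs. If $\lambda>y$, then $m_i>\rho(\lambda)k_i$ only finitely often, so the $\rho(\lambda)$-valid runs have bounded length.

In the phase, Adam pushes $n\ge1$ tokens, each with weight $-100$, and enters the module of this program. For item 1 he takes $n=4^\ell$, where $\ell$ is the length of a long robust run. By Lemma 8(1), he obtains at least $120n-103n-O(1)$. Item 2 follows from Lemma 8(2), and item 3 from the first assertion of Lemma 8. ∎

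*Proof of Theorem 4.* Let $x\le y$ be as in the statement. Replacing each weight $w$ by $\alpha w+\alpha'$, with integers $\alpha\ge1$ and $\alpha'$, transforms both values in the same way. We may thus assume that $x,y\in[1,2]$, and truncate both sequences to this interval.

Let *Adam's phase* be the one given by Lemma 16 for $y$. Let *Eve's phase* be obtained from the phase for $3-x$ by exchanging the players and replacing each weight $w$ by $3-w$. This turns $(3-\lambda)$-sums into the opposites of $\lambda$-sums. The arena alternates between the two phases.

Let $\lambda\in(y,3]$. Eve keeps the $\lambda$-sum within each of Adam's phases below $C_\lambda$. Since $\lambda>x$, she has a strategy which exits her own phase with $\lambda$-sum at most $-C_\lambda$. By König's lemma it does so in bounded time. So she keeps the $\lambda$-sum of the whole play bounded above, and the upper value is at most $\lambda$.

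Let $\lambda\in[0,y)$. Adam can end each of his phases with the $\lambda$-sum of the whole play nonnegative. If one of Eve's phases lasts forever, its weights are eventually at least $3$. In both cases the limsup of the averages is at least $\lambda$.

Hence the upper value is $y$. Symmetrically, the lower value is $x$.

Conversely, let $y$ be an upper value, and let the integer $B$ bound the absolute values of the weights. For rational $\mu$, we have $y<\mu$ if and only if Eve wins $\mathrm{MP}_{<\lambda}$ for some rational $\lambda<\mu$. By Section 3, this is a $\Sigma^0_2$ property of $\mu$. The conclusion is then standard [ZW01], and we recall the argument.

Choose a decidable $R$ such that $y<\mu$ if and only if $R(\mu,t)$ holds for finitely many $t$. Let $E_k=2^{-k}\mathbb Z\cap[-B,B]$. Enumerate, without repetition, the pairs $(k,\lambda)$ with $\lambda\in E_k$ such that every $\mu\in E_k$ with $\mu\le\lambda$ satisfies $R(\mu,t)$ for at least $k$ values of $t$.

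All pairs with $\lambda\le y$ appear. For each dyadic $\mu>y$, only finitely many pairs with $\lambda\ge\mu$ appear. So the second components form a computable sequence with limsup $y$. The statement on lower values follows by exchanging the players and negating the weights. ∎

*Proof of the lower bound in Theorem 1.* Finiteness of a computably enumerable set is $\Sigma^0_2$-complete. Given such a set, let $s_i=2$ if a new element is enumerated at stage $i$, and $s_i=1$ otherwise. Apply the construction above to this sequence, with $x=1$, and replace each weight $w$ by $2w-3$.

The upper value is $-1$ if the set is finite, and $1$ otherwise. So Eve wins $\mathrm{MP}_{<0}$ exactly when the set is finite. ∎

## 7. Conclusion

We determined the degrees of unsolvability of mean-payoff games over pushdown arenas. The strict limsup objective, which is the positional one, gives a $\Sigma^0_2$-complete problem. The non-strict one is as hard as all effectively $\Pi^0_3$ games. We also characterised the possible pairs of lower and upper values.

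**Open questions.** The collapse in Theorem 1 uses membership in $\Sigma^0_2$ rather than positionality. We do not know whether positionality yields any collapse for objectives of higher Borel rank.

Theorem 2 compares decision problems. It would be interesting to know whether the determinacy of pushdown mean-payoff games also has the proof-theoretic strength of lightface $\Sigma^0_3$ determinacy, which is studied in [Wel11].

Finally, the games of Section 5 keep their whole history on the stack. This leaves open the complexity of the non-strict threshold when Eve is additionally required to keep the stack height sublinear in time.
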